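# Minimax detection and estimation of a change point in the unknown diffusion coefficient of a discretely observed ergodic diffusion process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a change in the diffusion matrix of a $d$-dimensional diffusion process on the torus, observed $n$ times with step $h$. In parametric models, a change of size $\vartheta$ can be detected and consistently located once $n\vartheta^2\to\infty$, whatever the horizon $T=nh$. We determine what is possible when the diffusion matrix is an unknown $\beta$-Hölder function of the state. The parametric threshold is always valid for $d=1$. It is valid if and only if $T\gtrsim\log(1/h)$ for $d=2$, and if and only if $T\gtrsim h^{-(d-2)/(2\beta+2)}$ for $d\ge3$. For $d\le3$ we find the exact order of the detection boundary. For all $d$, $\beta$ and $\vartheta$, and all polynomially growing horizons, we find the detection boundary and the minimax accuracy of change point estimation up to logarithmic factors. A single confidence interval attains these rates.

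*Keywords:* change point estimation, diffusion processes, discrete observations, intersections of paths, minimax rates.

## 1. Introduction

Let $\{X_t\}_{t\ge0}$ be a $d$-dimensional diffusion process whose diffusion matrix switches at an unknown time $t_*$:

$$
dX_t=b(X_t)\,dt+A_k(X_t)^{1/2}dW_t,\quad X_0=x_0,\qquad 
k=\begin{cases}1,&t<t_*,\\2,&t\ge t_*.\end{cases}\tag{1.1}
$$

Here $W$ is a standard Wiener process, and the functions $b,A_1,A_2$ are unknown. The data are $\{X_{ih}\}_{i=0}^n$, where $h=h_n\to0$, and we write $T=nh$. The first task is to decide whether $A_1\neq A_2$. The second is to estimate $t_*$.

Both tasks are well understood when the diffusion matrix is known up to a finite-dimensional parameter. De Gregorio and Iacus (2008) and Iacus and Yoshida (2012) treated a fixed horizon. For ergodic processes, tests were given by Song and Lee (2009), Negri and Nishiyama (2017) and Tonaki et al. (2020), and estimators by Tonaki et al. (2021) and Tonaki and Uchida (2021). Under the conditions of Tonaki et al. (2021), a change of size $\vartheta$ in the diffusion parameter is detected when $n\vartheta^2\to\infty$, and $t_*/T$ is estimated at rate $n\vartheta^2$. The horizon enters the rates only for the drift parameter.

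The volatility $A_k(X_t)$ varies in time even when there is no change, because the state moves. The methods above remove this variation by means of the parametric model. Bibinger et al. (2017) instead allowed the volatility to be any $\mathfrak a$-Hölder function of time, and obtained the much slower minimax detection boundary $(\log n/n)^{\mathfrak a/(2\mathfrak a+1)}$ for $T=1$. Other nonparametric work concerns tests of whether a scalar volatility is a function of the state (Podolskij and Rosenbaum, 2012) or is constant (Brutsche and Riepl, 2026), and changes in the conditional variance of a time series (Mohr and Neumeyer, 2019). To our knowledge, the optimal rates in (1.1) without a parametric model have not been determined.

We determine them here. A change in time can be separated from variation in space only at places visited both before and after $t_*$. The rates therefore depend on the horizon and on the near-intersections of the path. For example, for Lipschitz coefficients and $T=1$, the detection boundary is

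$$
n^{-1/2}\ \ (d=1),\qquad (\log n/n)^{1/2}\ \ (d=2),\qquad n^{-3/8}\ \ (d=3),\qquad n^{-1/4+o(1)}\ \ (d\ge4).
$$

The critical dimension four is the one at which Brownian paths cease to have double points (Dvoretzky et al., 1950).

Several ingredients have antecedents. Our statistic is stratified like that of Mantel and Haenszel (1959), and matching nearby design points to remove a rough nuisance function appears in Robins et al. (2008). The concentration bound uses the operator method for Markov chains, as in Lezaud (1998). The lower bound shifts a prior in two opposite directions so that first-order terms cancel, as in Pfister (1981). Our shift is built from the observed path.

Section 2 contains the theorems. Section 3 defines the tests and the confidence interval, and Section 4 gives examples. The proofs are in Section 5.

## 2. Main Results

For a matrix, $|\cdot|$ denotes the largest absolute entry. Let $\|\cdot\|_\beta$ be the Hölder norm, in which derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Fix $\beta>0$, $\kappa>0$ and $K\ge2$. Put $\alpha=\beta\wedge1$ and $L=\log n$. We work under the following conditions.

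**[C1]** $h\to0$ and $1\le T\le h^{-\kappa}$.

**[C2]** The functions $b,A_1,A_2$ are $\mathbb Z^d$-periodic. The drift is measurable with $|b|\le K$. The $A_k$ are symmetric, with $K^{-1}I_d\le A_k\le KI_d$ and $\|A_k\|_\beta\le K$.

**[C3]** $t_*\in[T/4,3T/4]$ and $A_2=A_1+\vartheta U$, where $\vartheta>0$, $\|U\|_\alpha\le K$ and $\inf_x|U(x)|\ge1$.

Under [C2], each regime is ergodic on the torus $\mathbb R^d/\mathbb Z^d$. Condition [C3] makes the change visible in every state, like condition [B1-I] of Tonaki et al. (2021). All coefficients, and $\vartheta$, may depend on $n$. We do not assume $nh^2\to0$.

Let $\mathcal P_0$ be the set of laws satisfying [C2] with $A_1=A_2$. Let $\mathcal P(\vartheta)$ be the set of laws satisfying [C2] and [C3] with size at least $\vartheta$. The minimax risks over all tests $\varphi$ and estimators $\hat t$ are

$$
\mathcal R_n(\vartheta)=\inf_\varphi\Big\{\sup_{\mathcal P_0}P(\varphi=1)+\sup_{\mathcal P(\vartheta)}P(\varphi=0)\Big\},\qquad
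\mathcal R_n(\vartheta,\ell)=\inf_{\hat t}\sup_{\mathcal P(\vartheta)}P(|\hat t-t_*|\ge\ell).
$$

Set

$$
\varepsilon=h^{1/(2\beta+2)},\qquad
G(r)=\begin{cases}1,&d=1,\\ \log(e/r),&d=2,\\ r^{2-d},&d\ge3,\end{cases}\qquad 0<r\le1,
$$

and $G(r)=1$ for $r>1$. Crossing a cube of side $r$ takes about $r^2/h$ observations. Thus $\varepsilon$ is the side at which the noise $\sqrt h/r$ equals the approximation error $r^\beta$. The path visits a fraction of about $\min\{1,T/G(\varepsilon)\}$ of the cubes of that side.

### 2.1. The detection boundary

Let

$$
\rho_n=\Big\{\frac1n\Big(1+\frac{G(\varepsilon)}T\Big)\Big\}^{1/2}.
$$

**Theorem 1.** Assume [C1], and suppose that $d\le3$ or $G(\varepsilon)=O(T)$.

(a) If $\vartheta/\rho_n\to\infty$, then $\mathcal R_n(\vartheta)\to0$, and $\mathcal R_n(\vartheta,uT)\to0$ for every $u>0$.

(b) If $\vartheta/\rho_n\to0$, then $\mathcal R_n(\vartheta)\to1$ and $\liminf_n\mathcal R_n(\vartheta,T/8)\ge1/2$.

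**Corollary 1.** Assume [C1], and let $d\ge1$. The following statements are equivalent.

(a) $\mathcal R_n(\vartheta)\to0$ whenever $n\vartheta^2\to\infty$.

(b) $\mathcal R_n(\vartheta,uT)\to0$ for every $u>0$ whenever $n\vartheta^2\to\infty$.

(c) $G(\varepsilon)=O(T)$.

### 2.2. Estimation of the change point

Define

$$
\gamma=\begin{cases}0,&d\le2,\\ 1/2,&d=3,\\ 1,&d\ge4,\end{cases}\qquad
q=\begin{cases}1,&d\le2\beta+4,\\ \dfrac{2\beta+2}{d-2},&d>2\beta+4,\end{cases}\qquad
e_n=\min\Big\{1,\frac T{G(\varepsilon)}\Big\}^q,
$$

and

$$
\mathcal I_n(\ell)=\frac\ell h\min\Big\{1,\ e_n+\Big(\frac{\varepsilon^2}\ell\Big)^{\gamma}\Big\}.
$$

A time interval of length $\ell$ contains $\ell/h$ observations. The next theorem shows that their effective number is $\mathcal I_n(\ell)$. The interval $\hat C\subset[0,T]$ is defined in Section 3, and uses only the data and $h,d,\beta,K$.

**Theorem 2.** Assume [C1]. Let $d\ge1$ and $h\le\ell=\ell_n\le T/8$.

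(a) $\sup_{\mathcal P_0}P(\hat C\ne[0,T])\to0$ and $\sup_{\vartheta>0}\sup_{\mathcal P(\vartheta)}P(t_*\notin\hat C)\to0$.

(b) If $\vartheta^2\mathcal I_n(\ell)\ge L^{10}$, then $P\big(\hat C\subset(t_*-\ell,t_*+\ell)\big)\to1$ uniformly over $\mathcal P(\vartheta)$. Hence $\mathcal R_n(\vartheta,\ell)\to0$ and $\mathcal R_n(\vartheta)\to0$.

(c) If $\vartheta^2\mathcal I_n(\ell)\le L^{-7}$, then $\liminf_n\mathcal R_n(\vartheta,\ell)\ge1/2$. If this condition holds with $\ell=T/8$, then also $\mathcal R_n(\vartheta)\to1$.

**Remark 1.** For $d\ge4$, Theorem 2 gives the detection boundary $\min\{\varepsilon^\beta,(ne_n)^{-1/2}\}$ up to logarithmic factors. We do not determine the exact powers of $L$ in Theorem 2, and we do not treat adaptation to $\beta$.

**Remark 2.** If $T$ is bounded, the upper bounds hold for every adapted drift bounded by $K$, including drifts that change. Indeed, the Girsanov density with respect to the driftless law then has a bounded second moment.

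## 3. Construction of the tests and the confidence interval

We use the even-numbered observations as design points, and second differences as responses:

$$
Z_i=X_{2ih},\qquad Y_i=\frac{(Z_i-2X_{(2i+1)h}+Z_{i+1})^{\otimes2}}{2h},\qquad y^{\otimes2}=yy^{\mathsf T}.
$$

By the Markov property, the $Y_i$ are conditionally independent given $Z=(Z_i)$.

Let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $\beta$. Choose $D$ points of $(0,1)^d$ at which interpolation in this space is uniquely solvable. Surround them by disjoint closed balls $B_0,\dots,B_{D-1}\subset(0,1)^d$, so small that every choice of $y_l\in B_l$ has the same property. There are then bounded weights $w_l=w_l(y_0,\dots,y_{D-1})$ such that $\sum_lw_lp(y_l)=p(0)$ for all these polynomials $p$. In particular, $\sum_lw_l=1$.

A number is called dyadic if it is a power of $2$. Let $r_0=r_0(d,\beta,K)$ be a small dyadic constant, specified after Lemma 2. For dyadic $r\in[2\sqrt h,r_0]$, divide the torus into cells $Q=x_Q+r[0,1)^d$, and put

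$$
m=\lceil r^2/(2h)\rceil,\qquad M=Dm,\qquad \eta_r=r^\beta+\sqrt h/r .
$$

Let $\chi_{i,Q}$ be the indicator of the event that, for every $0\le l<D$,

$$
Z_{i+lm}\in x_Q+rB_l\pmod{\mathbb Z^d}\quad\text{and}\quad |Z_{i+lm+1}-Z_{i+lm}|\le\sqrt h .
$$

On this event, estimate the diffusion matrix at $x_Q$ by $\hat A_i=\sum_lw_lY_{i+lm}$, with the weights evaluated at the rescaled positions in $Q$. For a time interval $I$, set

$$
N_Q(I)=\frac1M\sum_i\chi_{i,Q},\qquad S_Q(I)=\frac1M\sum_i\chi_{i,Q}\hat A_i,
$$

where the sums run over those $i$ with $[2ih,2(i+M)h]\subset I$. For $I$ to the left of $J$, define

$$
\mathcal T=\max_F\Big|\sum_{Q\subset F}\{N_Q(I)S_Q(J)-N_Q(J)S_Q(I)\}\Big|,
$$

$$
\mathcal W=\sum_QN_Q(I)N_Q(J),\qquad \mathcal N=1\vee\max_Q\{N_Q(I)\vee N_Q(J)\},
$$

where $F$ runs over the cells of side $r_0$. Only cells visited during both intervals contribute to $\mathcal T$ and $\mathcal W$.

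Consider all triples $(I,J,r)$ in which $I$ and $J$ are disjoint closed subintervals of $[h,T]$ with endpoints in $h\mathbb Z$, and $I$ is to the left of $J$. Call a triple *significant* if

$$
\mathcal T>L^2\eta_r\big(\sqrt{\mathcal N\mathcal W}+\mathcal N\big).\tag{3.1}
$$

Let $\hat C$ be the intersection of $[0,T]$ with the convex hulls of $I\cup J$ over all significant triples. We declare a change if $\hat C\ne[0,T]$. We estimate $t_*$ by the midpoint of $\hat C$, or by $T/2$ if $\hat C$ is empty. For Theorem 1 we use the same rule with $r\asymp\varepsilon$, a coarse time grid and a deterministic threshold.

## 4. Examples

### 4.1. Fixed horizon

Let $T=1$. The detection boundaries are as follows, the last one up to logarithmic factors.

| $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $n^{-1/2}$ | $(\log n/n)^{1/2}$ | $n^{-(2\beta+1)/(4\beta+4)}$ | $n^{-\beta/(2\beta+2)}$ |

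For $\beta\le1$, the last exponent is that of Bibinger et al. (2017) with $\mathfrak a=\beta/2$. Knowing that the volatility is a function of the state thus improves the exponent exactly when $d\le3$.

For $d=3$ and $\beta=1$, the optimal error in $t_*$ is, apart from logarithms,

$$
n^{-1}\vartheta^{-2}\quad(\vartheta\ge n^{-1/4}),\qquad n^{-3/2}\vartheta^{-4}\quad(n^{-3/8}\le\vartheta\le n^{-1/4}).
$$

### 4.2. Increasing horizon

Let $\beta=1$ and $h=n^{-2/3}$, the step used for the diffusion parameter in the simulations of Tonaki et al. (2021). The boundary is $n^{-1/2}$ for $d\le4$. Up to logarithms, it is $n^{-5/12}$ for $d=5$ and $n^{-(d+2)/(6d-12)}$ for $d\ge6$.

For $d=5$, the optimal error in $t_*$ is about $h/\vartheta^2$ above $\vartheta=n^{-1/6}$, and about $n^{1/6}h/\vartheta^2$ below that level. Its exponent is therefore discontinuous in the exponent of $\vartheta$.

Finally, if $d\ge2\beta+4$, then $G(\varepsilon)\ge1/h$. By Corollary 1, the parametric threshold fails for every sampling scheme in [C1] with $nh^2\to0$.

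## 5. Proofs

Unless stated otherwise, $c,C>0$ depend only on $d,\beta,K,\kappa$. Stochastic orders are uniform over the laws considered. Cells, balls and visits refer to the torus. We write $\phi_\Sigma$ for the $N(0,\Sigma)$ density.

### 5.1. Transition densities

Consider a diffusion with bounded measurable drift and a bounded, uniformly elliptic diffusion matrix that is Hölder continuous in space, uniformly in time. By Theorem 1.2(i) of Menozzi et al. (2021), its transition density on $\mathbb R^d$ over a time $t\le1$ lies between $c\,\phi_{ctI_d}(y-x)$ and $C\phi_{CtI_d}(y-x)$. Periodization and the Chapman–Kolmogorov equation give, on the torus and for all $t>0$,

$$
c(1+t^{-d/2})e^{-C\operatorname{dist}(x,y)^2/t}\le p_t(x,y)\le C(1+t^{-d/2})e^{-c\operatorname{dist}(x,y)^2/t}.\tag{5.1}
$$

This includes transitions across a change point. The invariant densities $\pi_1,\pi_2$ therefore lie in $[c,C]$. So does the density of $X_t$ for $t\ge1/8$, and for all $t\ge0$ if $X_0$ is uniform. By Bayes' formula, the time-reversed process also satisfies (5.1) on these time ranges.

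For a given $r\le1$, put $\mathsf k(u)=\min\{1,r^d(1+u^{-d/2})\}$. Direct integration gives

$$
\int_0^1\mathsf k\asymp r^dG(r),\qquad \int_u^{2T}\mathsf k\le Cr^d\{T+G(r\vee\sqrt u)\}.\tag{5.2}
$$

**Lemma 1.** Let $A$ and $U$ be real symmetric matrix functions, and let $A^z=A+zU$ for $z$ in a domain $\Omega\subset\mathbb C$. Suppose that, uniformly in $z$, the matrices $A^z$ and $(A^z)^{-1}$ are bounded and $\operatorname{Re}(A^z)^{-1}\ge\mu'I_d$, where $\mu'>\mu>0$. Suppose also that $A^z$ is Hölder continuous with exponent $\alpha'\le1$ and constant $K'$. Let $t\le1$, and assume that $\theta=K't^{\alpha'/2}+\|b\|_\infty t^{1/2}$ is bounded. Then the transition density $p^z_t$ on $\mathbb R^d$, defined for real $z$, extends holomorphically to $\Omega$, and

$$
|p_t^z(x,y)-\phi_{tA^z(y)}(y-x)|\le C\theta\,\phi_{tI_d/\mu}(y-x).
$$

Here $C$ depends only on $d,\alpha',\mu,\mu'$ and the bounds on $A^z$, $(A^z)^{-1}$ and $\theta$.

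*Proof.* For real $z$, Proposition 1 of Konakov et al. (2017) gives the parametrix series $p^z=\sum_{j\ge0}\tilde p*\mathsf H^{*j}$. Here $*$ is space-time convolution, $\tilde p_u(x,y)=\phi_{uA^z(y)}(y-x)$, and

$$
\mathsf H_u(x,y)=\tfrac12\operatorname{tr}\big[(A^z(x)-A^z(y))\nabla_x^2\tilde p_u(x,y)\big]+b(x)\cdot\nabla_x\tilde p_u(x,y).
$$

Both kernels are holomorphic in $z$. For $u\le t$,

$$
|\tilde p_u|\le C\phi_{uI_d/\mu},\qquad |\mathsf H_u|\le C\theta t^{-\alpha'/2}u^{\alpha'/2-1}\phi_{uI_d/\mu},
$$

because the gap $\mu'-\mu$ absorbs the polynomial factors. The $j$th term of the series is thus at most $C(C\theta)^j\phi_{tI_d/\mu}/\Gamma(1+j\alpha'/2)$, uniformly on $\Omega$. Summation over $j\ge1$ proves the lemma. ∎

### 5.2. Upper bounds

Let $c_{k,Q}=E[\hat A_0\mid\chi_{0,Q}=1]$, computed for the stationary process in regime $k$. By the Gaussian lower bound,

$$
P_x(\chi_{0,Q}=1)\ge c\qquad(x\in x_Q+rB_0).\tag{5.3}
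$$

**Lemma 2.** (a) In regime $k$, on the event $\chi_{i,Q}=1$, we have $|E[\hat A_i\mid Z]-c_{k,Q}|\le C\eta_r$ and $E[\exp(c|Y_{i+lm}|)\mid Z]\le C$ for $0\le l<D$.

(b) Under [C3], $|c_{2,Q}-c_{1,Q}-\vartheta U(x_Q)|\le C\vartheta r^\alpha$.

*Proof.* Apply Lemma 1 to $A^z=A_1+zU$, with $\Omega$ a complex neighbourhood of $[0,\vartheta]$ of small fixed width. If there is no change, take $U=0$. For $|x-y|\le\sqrt h$, put

$$
\Psi^z(x,y)=\int p_h^z(x,w)p^z_h(w,y)\Big\{\frac{(x-2w+y)^{\otimes2}}{2h}-A^z(x)\Big\}dw .
$$

The integral vanishes if both kernels are replaced by Gaussian kernels with covariance $hA^z(x)$. For real $z$ this is the formula for the variance of a Brownian bridge, and for complex $z$ it follows by analytic continuation. Each replacement has error at most $Ch^{\alpha/2}\phi_{ChI_d}$. Hence

$$
|\Psi^z(x,y)|\le Ch^{(\alpha-d)/2}.\tag{5.4}
$$

(a) For such $x,y$ we have $p_{2h}(x,y)\ge ch^{-d/2}$. The conditional density of the midpoint is therefore at most $C\phi_{ChI_d}(w-x)$, which gives the exponential moment. By (5.4), $|E[Y_{i+lm}\mid Z]-A_k(Z_{i+lm})|\le Ch^{\alpha/2}\le C\eta_r$. Taylor's formula and the choice of the weights now give $|E[\hat A_i\mid Z]-A_k(x_Q)|\le C\eta_r$. By averaging, $c_{k,Q}$ satisfies the same bound.

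(b) Put $\mathsf d_z(x)=P_x^z(\chi_{0,Q}=1)$ and $\mathsf e_z(x)=E_x^z[\chi_{0,Q}(\hat A_0-A^z(x_Q))]$. These are integrals of products of boundedly many transition kernels, so they extend holomorphically to $\Omega$. Write

$$
\hat A_0-A^z(x_Q)=\sum_lw_l\{Y_{lm}-A^z(Z_{lm})\}+\sum_lw_l\{A^z(Z_{lm})-A^z(x_Q)\}.
$$

With (5.4), this gives $|\mathsf e_z|\le Cr^\alpha$ on $\Omega$. Also $|\mathsf d_z|\le C$ there. Cauchy's estimate yields

$$
|\mathsf e_\vartheta-\mathsf e_0|\le C\vartheta r^\alpha,\qquad|\mathsf d_\vartheta-\mathsf d_0|\le C\vartheta .
$$

In the same way, the time-one transition densities $\mathsf P_1,\mathsf P_2$ of the two regimes on the torus differ by at most $C\vartheta$. Consider the identity

$$
\pi_2-\pi_1=(\pi_2-\pi_1)\mathsf P_2+\pi_1(\mathsf P_2-\mathsf P_1).
$$

Since $c\le\mathsf P_2\le C$, it gives first $\|\pi_2-\pi_1\|_{L^1}\le C\vartheta$ and then $\|\pi_2-\pi_1\|_\infty\le C\vartheta$. Finally,

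$$
c_{k,Q}-A_k(x_Q)=\int_Q\pi_k\mathsf e_z\Big/\int_Q\pi_k\mathsf d_z,\qquad z=(k-1)\vartheta .
$$

The denominators are at least $cr^d$ by (5.3), so the two ratios differ by at most $C\vartheta r^\alpha$. ∎

Choose $r_0$ so small that the bound in Lemma 2(b) is at most $\vartheta/4$, and each entry of $U$ oscillates by at most $1/4$ on each cell $F$ of side $r_0$. On each $F$, some entry of $c_{2,Q}-c_{1,Q}$ then has constant sign and absolute value at least $\vartheta/2$.

If $I$ lies in regime $k$, put $R_Q(I)=S_Q(I)-c_{k,Q}N_Q(I)$. If each of $I$ and $J$ lies in a single regime, define

$$
\mathcal E=\max_F\Big|\sum_{Q\subset F}\{N_Q(I)R_Q(J)-N_Q(J)R_Q(I)\}\Big| .
$$

Some $F$ carries a fraction at least $r_0^d$ of $\mathcal W$. Therefore

$$
\mathcal T=\mathcal E\ \text{ if the regimes agree},\qquad \mathcal T\ge c\vartheta\mathcal W-\mathcal E\ \text{ if they differ}.\tag{5.5}
$$

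The next lemma shows that the approximation errors in different cells add up like independent noise, although they come from a fixed function.

**Lemma 3.** Consider a stationary process in one regime, and fix one entry of $R_Q$. For any numbers $v_Q$ with $|v_Q|\le c/\eta_r$,

$$
E\exp\Big\{\sum_Qv_QR_Q(J)-C\eta_r^2\sum_Qv_Q^2N_Q(J)\Big\}\le1 .
$$

*Proof.* [i] *The responses.* The balls $B_l$ are disjoint, so each $Y_j$ is used by at most one $\hat A_i$. Its coefficient in $\sum_Qv_QR_Q(J)$ is at most $C|v_Q|/M$. This is small because $M\eta_r\ge1$. Conditional independence and Lemma 2(a) give

$$
E\Big[\exp\sum_Qv_Q\{R_Q(J)-E[R_Q(J)\mid Z]\}\ \Big|\ Z\Big]\le\exp\Big\{\frac CM\sum_Qv_Q^2N_Q(J)\Big\}.
$$

Since $1/M\le2\eta_r^2$, it remains to prove the assertion with $E[R_Q(J)\mid Z]$ in place of $R_Q(J)$.

[ii] *Reduction to a Markov chain.* Let

$$
\omega_i=(Z_{i+lm}\bmod\mathbb Z^d,\ Z_{i+lm+1}-Z_{i+lm})_{0\le l<D},
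$$

with stationary law $\nu$. The events $\{\chi_{i,Q}=1\}$ have the form $\{\omega_i\in O_Q\}$ for disjoint sets $O_Q$. Moreover,

$$
\sum_Qv_QE[R_Q(J)\mid Z]=\frac1M\sum_i\Phi(\omega_i),
$$

where $\Phi$ vanishes outside $\bigcup_QO_Q$. On $O_Q$ it has $\nu$-mean zero and satisfies $|\Phi|\le a_Q:=C\eta_r|v_Q|\le1$.

Put $V=\Phi-C_1\sum_Qa_Q^21_{O_Q}$, with $C_1$ to be chosen. Apply Jensen's inequality over the residue classes of $i$ modulo $M$. It then suffices to prove $E\exp\sum_{j=1}^NV(\omega_{jM})\le1$ for every $N$. The sequence $(\omega_{jM})_j$ is a stationary Markov chain, with transition operator $P$, say. The expectation equals $\langle1,(Pe^V)^N1\rangle_\nu$. So it is enough to show that $Pe^V$ is a contraction on $L^2(\nu)$.

[iii] *The contraction.* If $\omega_0\in O_Q$, the conditional density of $Z_M$ is at least $cr^{-d}$ on $Q$. Also $\nu(O_Q)\ge cr^d$. Hence $P(\omega,\cdot)\ge c_0\nu(\cdot\mid O_Q)$ for $\omega\in O_Q$. Write $E_Q$ and $\operatorname{Var}_Q$ for moments under $\nu(\cdot\mid O_Q)$. For $f\in L^2(\nu)$,

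$$
\|Pf\|^2=\|f\|^2-\int\operatorname{Var}_{P(\omega,\cdot)}(f)\,\nu(d\omega)\le\|f\|^2-c_0\sum_Q\nu(O_Q)\operatorname{Var}_Q(f).\tag{5.6}
$$

Let $\sigma^2=\operatorname{Var}_Q(f)$ and $\mu^2=E_Qf^2$. Since $E_Q\Phi=0$, we have $|E_Q\Phi f^2|\le3a_Q\sigma\mu$. It follows that

$$
E_Q(e^\Phi f)^2\le\mu^2+6a_Q\sigma\mu+Ca_Q^2\mu^2,\qquad
\operatorname{Var}_Q(e^\Phi f)\ge\sigma^2/2-Ca_Q^2\mu^2 .
$$

Completing the square in $\sigma$ gives, for a large enough $C_1$,

$$
E_Q(e^\Phi f)^2-c_0\operatorname{Var}_Q(e^\Phi f)\le e^{2C_1a_Q^2}\mu^2 .
$$

Applying (5.6) to $e^Vf$ now gives $\|Pe^Vf\|\le\|f\|$. ∎

Put

$$
\mathcal V=\sum_QN_Q(I)N_Q(J)\{N_Q(I)+N_Q(J)\}\le2\mathcal N\mathcal W,\qquad \mathsf N(s)=r^{-2}\int_0^s\mathsf k .
$$

**Lemma 4.** Let each of $I,J$ lie in a single regime and have length at most $s$, where $s\ge r^2$. Suppose that $\min I\ge g$ and $\min J-\max I\ge g$ for some $g>0$.

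(a) For all $V,N,x>0$,

$$
P\big(\mathcal E>C\eta_r(\sqrt{xV}+xN),\ \mathcal V\le V,\ \mathcal N\le N\big)\le C(1+g^{-d})e^{-x}.
$$

(b) $P(\mathcal N>CL\,\mathsf N(s))\le C/n$ and $E\mathcal V\le C(1+g^{-d})\,\mathsf N(s)s^2r^{d-4}$.

*Proof.* By (5.1), the joint law of the paths on $I$ and $J$ has density at most $C(1+g^{-d})$ with respect to the law of two independent stationary paths.

(a) Under the product law, condition on the path on $I$. On the event $\max_QN_Q(I)\le N$, apply Lemma 3 with

$$
v_Q=\pm\eta_r^{-1}\min\{\sqrt{x/V},\,c/N\}\,N_Q(I)1_{\{Q\subset F\}}.
$$

Markov's inequality gives the required bound for each entry of $\sum_{Q\subset F}N_Q(I)R_Q(J)$. Exchange $I$ and $J$, and sum the probabilities over the finitely many entries and cells $F$.

(b) Let $\bar N_Q(I)\ge N_Q(I)$ be obtained by replacing $\chi_{i,Q}$ with $1_{\{Z_i\in Q\}}$. Given the path up to time $2ih$, the probability of $Z_{i+j}\in Q$ is at most $C\mathsf k(2jh)$. Ordering the indices in the $p$th power gives

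$$
E\bar N_Q(I)^p\le p!\,(C\mathsf N(s))^{p-1}E\bar N_Q(I)\le p!\,(C\mathsf N(s))^p .
$$

The same holds for $J$. There are at most $n^{d/2}$ cells, so a union bound proves the first claim. For the second, take $p=2$ under the product law, where $E\bar N_Q\le Csr^{d-2}$. ∎

It remains to show that the two parts of the path meet often enough. Call $(s,t,r)$ *admissible* if $r\in[2\sqrt h,r_0]$ is dyadic, $4Dr^2\le t\le s\le T/16$, and one of the following holds:

- $d\le3$ and $s=t$;
- $s=t=4Dr^2$;
- $d=3$ and $s\sqrt t\ge1$;
- $d\ge4$ and $str^{d-4}\ge L$.

In each case,

$$
\int_0^s\!\!\int_0^t\mathsf k(u\vee u')\,du'du\le Cst\,\mathsf k(s).\tag{5.7}
$$

In the first case, the left side is at most $Cr^d(t^2+t^{2-d/2})$. In the second, $\mathsf k(s)\ge c$. In the last two, the left side is at most $str^d+Cr^3\sqrt t$ and $str^d+Cr^4L$, respectively. Put

$$
\mathsf W(s,t,r)=st\,\mathsf k(s)r^{-4}.
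$$

**Lemma 5.** There is a sequence $\delta_p\to0$ with the following property. Let $s_j=4^{-pj}s$ and $t_j=4^{-pj}t$, and suppose that $(s_j,t_j,r_j)$ is admissible for $0\le j<p$. Then, with probability at least $1-\delta_p$, one of the triples

$$
\big([t_*-2s_j,\,t_*-s_j],\ [t_*+t_j,\,t_*+2t_j],\ r_j\big)
$$

satisfies $\mathcal W\ge c\,\mathsf W(s_j,t_j,r_j)$. The same holds for the intervals reflected about $t_*$.

*Proof.* Fix $j$ and condition on the torus-valued path on $[t_*-2s_{j+1},t_*+2t_{j+1}]$. This determines $\mathcal W$ for all triples with larger index. Let $H_j$ be the event that the two ends of this piece are within distance $\sqrt{s_j}$. Then $P(H_j^c)\le C4^{-p}$. Work on $H_j$, and drop the index $j$. The two outer pieces are conditionally independent Markov processes satisfying (5.1), the left one running backwards.

There are at least $c/\mathsf k(t)$ cells within distance $\sqrt t$ of the right end. They lie within $2\sqrt s$ of the left end. For such a cell, (5.1) and (5.3) show that $\chi_{i,Q}=1$ has conditional probability at least $c\,\mathsf k(t)$ for each index counted in the right interval. With Bayes' formula, the corresponding bound for the left interval is $c\,\mathsf k(s)$. Thus $E\mathcal W\ge c\mathsf W$ conditionally.

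For the second moment, put

$$
g_u(Q,Q')=\mathsf k(u)\exp\{-c\operatorname{dist}(Q,Q')^2/(u+r^2)\}.
$$

This kernel is symmetric, is at most $\mathsf k(u)$, and has bounded row sums. If $i,i'$ belong to the same interval and $i$ is the closer to the change point, then

$$
P(Z_i\in Q,Z_{i'}\in Q')\le CP(Z_i\in Q)\,g_{2h|i-i'|}(Q,Q').
$$

Use $P(Z_i\in Q)\le C\mathsf k(s)$ in the interval of length $s$, and $\sum_QP(Z_i\in Q)=1$ in the other. After summation over $Q,Q'$, two pairs of indices with time lags $u,u'$ contribute at most $C\mathsf k(s)\mathsf k(u\vee u')$. By (5.7),

$$
E\mathcal W^2\le Cr^{-8}st\,\mathsf k(s)\int_0^s\!\!\int_0^t\mathsf k(u\vee u')\,du'du\le C\mathsf W^2 .
$$

The Paley–Zygmund inequality shows that $\mathcal W\ge c\mathsf W$ with conditional probability at least $c$. Conditioning successively for $j=p-1,\dots,0$ proves the claim with $\delta_p=(1-c)^p+Cp4^{-p}$. The argument is symmetric in the two sides. ∎

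**Proof of Theorem 1(a).** Choose a dyadic $r\in[\varepsilon,2\varepsilon)$ and put $\mathsf W_T=T^2r^{d-4}$. By (5.2), $\mathsf N(T)\asymp r^{d-2}\{T+G(r)\}$. Under either hypothesis of the theorem,

$$
\eta_r^2\mathsf N(T)/\mathsf W_T\asymp\rho_n^2,\qquad \mathsf W_T/\mathsf N(T)\gtrsim1/\varepsilon\gg L^2.\tag{5.8}
$$

Fix $u\in(0,1)$ and $p$. Let $s=t=uT/16$ and $\delta=4^{-p^2}u/32$. Apply the rule of Section 3 with this single $r$, to intervals in $[\delta T,T]$ with endpoints in $\delta T\mathbb Z$. Replace (3.1) by

$$
\mathcal T>\sqrt{\vartheta\rho_n}\,\mathsf W_T .
$$

The number of pairs is bounded. Lemma 4 with $g=\delta$, together with (5.8), gives $\mathcal E=O_p(\rho_n\mathsf W_T)$ for every pair for which $\mathcal E$ is defined. Hence, with probability tending to one, no pair within a single regime is significant.

The triples $(s_j,t_j,r)$ of Lemma 5 are admissible for large $n$. For $d\ge4$, this follows from $T^2r^{d-4}\gtrsim r^{-d}$. Enlarge the intervals of that lemma to the grid $\delta T\mathbb Z$. They stay on opposite sides of $t_*$ and within distance $3s$ of it, and $\mathcal W$ does not decrease.

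So, with probability at least $1-\delta_p$, one of these pairs has $\mathcal W\ge c_{p,u}\mathsf W_T$. By (5.5) and $\vartheta/\rho_n\to\infty$, that pair is significant outside an event of probability $o(1)$. Both risks therefore have upper limit at most $\delta_p$. Let $p\to\infty$. ∎

**Proof of Theorem 2(a), (b).** [i] *False alarms.* There are at most $n^5$ triples for large $n$. Apply Lemma 4(a) with $g=h$ and $x=L^{3/2}$, and with all dyadic $V,N\in[1,n^4]$. With probability tending to one,

$$
\mathcal E\le L^2\eta_r\big(\sqrt{\mathcal N\mathcal W}+\mathcal N\big)\tag{5.9}
$$

for every triple for which $\mathcal E$ is defined. By (5.5), this proves (a).

[ii] *Choice of scales.* Since $\vartheta\le2K$, the hypothesis of (b) implies $\ell\ge chL^{10}$. Put $\mathsf K=\mathsf W(s,t,r)/\mathsf N(s)$. We find an admissible triple with $t\le\ell/32$, $r/\sqrt h\to\infty$ and

$$
\mathsf K\ge c/L,\qquad \mathsf K/\eta_r^2\ge c\,\mathcal I_n(\ell)/L^2.\tag{5.10}
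$$

First suppose that $d\le2$ or $e_n<L^2(\varepsilon^2/\ell)^\gamma$. Choose $r\asymp\min\{\varepsilon,\sqrt\ell\}$ with $4Dr^2\le\ell/32$. Then $\eta_r^2\asymp h/r^2$. Take $s=t=\ell/32$ if $d\le3$, and $s=t=4Dr^2$ if $d\ge4$. Evaluating $\mathsf K=t^2\mathsf k(t)/(r^2\int_0^t\mathsf k)$ gives

$$
\mathsf K\ge\frac{ct}{r^2L}\ \ (d\le2),\qquad \mathsf K\ge\frac{c\sqrt t}r\ \ (d=3),\qquad \mathsf K\ge c\ \ (d\ge4).
$$

Each of these implies (5.10).

Now suppose that $d\ge3$ and $e_n\ge L^2(\varepsilon^2/\ell)^\gamma$. By the definition of $q$,

$$
\max_{\varepsilon\le r\le1}r^{-2\beta-2}\min\{1,Tr^{d-2}\}=e_n/h.\tag{5.11}
$$

Let $r\le r_0$ be dyadic and comparable to a maximizer. For $d=3$ the maximizer is $\varepsilon$. Take $s=T/16$ and $t=\ell/32$. Then $\eta_r\asymp r^\beta$, and

$$
\mathsf K\asymp tr^{-2}\min\{1,Tr^{d-2}\}\asymp r^{2\beta}\ell e_n/h\ge c\,\ell e_n/\varepsilon^2\ge cL^2 .
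$$

The last step uses $\ell\ge\varepsilon^2$, which follows from $e_n\le1$. This proves (5.10), and also $t/r^2\ge cL^2$ and $str^{d-4}\ge cL^2$. For $d=3$, the inequality $e_n\le T\varepsilon$ gives $s\sqrt t\ge cL^2$. So the triple is admissible.

[iii] *Power.* Fix $p$ and put $r_j=2^{-pj}r$. For large $n$, every $(s_j,t_j,r_j)$ with $j<p$ is admissible and satisfies (5.10), with constants depending on $p$. By Lemmas 4(b) and 5, with probability at least $1-\delta_p-o(1)$, one of these triples has $\mathcal W/\mathcal N\ge c_p\mathsf K/L\ge c_p/L^2$. For that triple,

$$
\frac{L^2\eta_{r_j}(\sqrt{\mathcal N\mathcal W}+\mathcal N)}{\vartheta\mathcal W}\le\frac{C_pL^{7/2}\eta_r}{\vartheta\sqrt{\mathsf K}}\le\frac{C_pL^{9/2}}{\vartheta\sqrt{\mathcal I_n(\ell)}}\to0 .
$$

Shrinking its intervals to the grid $h\mathbb Z$ does not alter the statistics. By (5.5) and (5.9), the triple is significant. Thus $\hat C\subset[0,t_*+\ell/16]$. The reflected intervals give $\hat C\subset[t_*-\ell/16,T]$. Let $n\to\infty$, and then $p\to\infty$. ∎

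### 5.3. Lower bounds

Let $J=[u_0,u_1]\subset(0,T]$ have endpoints in $h\mathbb Z$. Choose $j_*$ with $2^{-j_*}\in[\varepsilon,2\varepsilon)$, and define

$$
H(r)=\sum_{0\le i\le|J|/r^2}\min\Big\{1,\frac{T+G(r\sqrt{1+i})}{G(r)}\Big\},\qquad
\Sigma=\sum_{j=0}^{j_*}(1+j_*-j)^4\,2^{2j\beta}H(2^{-j}).
$$

We use models with $b=0$, $A_1=(1+f)I_d$ and $A_2=(1+f+\vartheta)I_d$.

**Lemma 6.** Let $\vartheta\to0$. There is a prior on $f$, under which [C2] holds for large $n$, with the following property. The mixture laws $P_+$ and $P_-$ of the data, with change times $u_0$ and $u_1$ respectively, satisfy

$$
1-\int\sqrt{dP_+dP_-}\le C\vartheta^2\min\{|J|/h,\ \Sigma\}+o(1).
$$

*Proof.* We take $X_0$ uniform on $[0,1)^d$. Passing to $X-X_0+x_0$ gives the prescribed initial point. This only translates $f$ at random, and it cannot decrease the affinity.

[i] *The prior.* Let $\psi_{j,k}$, $k\in(\mathbb Z/2^j\mathbb Z)^d$, be the periodic tensor-product B-splines with mesh $2^{-j}$ and order $\lceil\beta\rceil+2$. They are nonnegative, sum to one at each level, and have bounded overlap. In particular $\psi_{0,0}=1$. The open sets $O_{j,k}=\{\psi_{j,k}>0\}$ have diameter at most $C2^{-j}$. The refinement equation reads

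$$
\psi_{j,k}=\sum_{k'}m_{k,k'}\psi_{j+1,k'},\qquad m_{k,k'}\ge0,\qquad\sum_km_{k,k'}=1 .
$$

If $m_{k,k'}>0$, call $(j,k)$ a parent of $(j+1,k')$. In that case $O_{j+1,k'}\subset O_{j,k}$. Put

$$
f_\xi=\sum_{j=0}^{j_*}\lambda_j\sum_k\xi_{j,k}\psi_{j,k},\qquad\lambda_j=c_12^{-j\beta}(1+j_*-j)^{-2},
$$

where the $\xi_{j,k}$ are independent with density $\varpi(x)\propto(1-x^2)_+^2$. Then $\|f_\xi\|_\beta\le Cc_1$ and $\|\nabla f_\xi\|_\infty\le C/\varepsilon$. The small constant $c_1$ is fixed in Step [iv].

Let $\mathbb P$ be the joint law of $\xi$ and a driftless process with diffusion matrix $(1+f_\xi+\vartheta_t)I_d$. Here $\vartheta_t$ equals $0$ before $J$, $\vartheta/2$ on $J$, and $\vartheta$ after $J$. Write $a_iI_d$ for its diffusion matrix during step $i$, which is the interval $[(i-1)h,ih]$. Let $\iota_i=1$ if this step lies in $J$, and $\iota_i=0$ otherwise. With $z=\vartheta/2$, the laws $P_\pm$ correspond to the matrices $(a_i\pm z\iota_i)I_d$.

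[ii] *A function of the state that imitates the change.* Let $E_\iota$, $\iota=0,1$, be the union of the open balls $B(X_{(i-1)h},\varepsilon)$ over the steps with $\iota_i=\iota$. We construct splines $g_j=\sum_k\theta_{j,k}\psi_{j,k}$ with $\theta_{j,k}\in[0,1]$ such that

- $\theta_{j,k}=0$ if $O_{j,k}$ meets $E_0$;
- $\theta_{j,k}=1$ if $O_{j,k}$ meets $E_1$ but not $E_0$.

Start with $g_0=0$. Given $g_j$, expand it at level $j+1$ by the refinement equation, and reset the coefficients that violate these two rules. Each inherited coefficient is a convex combination of the coefficients of its parents. A reset is therefore needed only if the set $O_{j,k}$ of some parent meets both $E_0$ and $E_1$.

The function $g=g_{j_*}$ depends only on the data. It vanishes on $E_0$, and satisfies $0\le g\le1$ and $\|\nabla g\|_\infty\le C/\varepsilon$. Summing the resets, we can write

$$
g=\sum_{j,k}\gamma_{j,k}\psi_{j,k},\qquad|\gamma_{j,k}|\le1 .
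$$

Let $O^+_{j,k}$ be an open ball of radius $C2^{-j}$ containing the $\varepsilon$-neighbourhoods of $O_{j,k}$ and of the sets of all its parents. If $\gamma_{j,k}\ne0$, the path visits $O^+_{j,k}$ both during $J$ and outside $J$.

Call step $i$ *bad* if $\iota_i-g$ does not vanish identically on $B(X_{(i-1)h},\varepsilon)$. A bad step lies in $J$. It starts in a ball $O^+_{j_*,k}$ that is also visited outside $J$.

[iii] *Counting common visits.* Fix $\xi$, $r\le1$ and an open ball $O$ of radius $Cr$. By (5.1), a process started in $O$ spends expected time at least $c\int_0^w\mathsf k$ in $O$ during the next $w$ time units. The Markov property at the first visit gives

$$
P(X\text{ visits }O\text{ during }[u,u'])\le\frac{C\int_u^{u'+w}P(X_t\in O)\,dt}{\int_0^w\mathsf k}.\tag{5.12}
$$

This also holds conditionally on an earlier part of the path, and for the reversed process. Only the simple Markov property is needed, since visits to an open set can be approximated on finite time grids. Where necessary, continue either process beyond its time range by Brownian motion.

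Divide $J$ into slots of length $r^2$, the last one possibly shorter. By (5.12) with $w=r^2$, the ball is visited during a given slot with probability at most $Cr^d$. Suppose that the slot ends a time $u$ before $u_1$. Given the path up to its end, (5.12) with $w=1$ and (5.2) bound the probability of a visit after $u_1$ by

$$
C\{T+G(r\vee\sqrt u)\}/G(r).
$$

Time reversal gives the corresponding bound for visits before $u_0$. Hence, uniformly in $\xi$,

$$
\sum_{\text{slots}}\mathbb P(O\text{ is visited during the slot and outside }J\mid\xi)\le Cr^dH(r).\tag{5.13}
$$

In particular,

$$
\mathbb P(\gamma_{j,k}\ne0\mid\xi)\le C2^{-jd}H(2^{-j}).\tag{5.14}
$$

[iv] *One transition.* Put $\upsilon_i=|X_{ih}-X_{(i-1)h}|^2/h$. Since $a_i\le2$, each coordinate of the normalized increment is conditionally sub-Gaussian with variance factor $2$. Also, $\varepsilon^2/h=\varepsilon^{-2\beta}$ is at least a positive power of $n$. So the following event $\Omega_n$ has probability $1-o(1)$: all $\upsilon_i\le8dL$, and $\sum(1+\upsilon_i)\le C\varepsilon^{-2\beta}$ over the steps starting in any one slot of length $4^{-j_*}$.

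Let $p_i^{z'}$ be the transition density at $(X_{(i-1)h},X_{ih})$ for the matrix $\{a_i+z'(\iota_i-g)\}I_d$. Fix $\zeta<1/8$, and take $c_1$ so small that $\|a_i-1\|_\infty\le\zeta$ for large $n$. For complex $|z'|<\zeta$, the reciprocal of the scalar coefficient is within $4\zeta$ of $1$.

Apply Lemma 1 with $\alpha'=1$, $K'=C/\varepsilon$ and $\mu=1-5\zeta$. Since $\sqrt h/\varepsilon=\varepsilon^\beta$, the relative error of the Gaussian approximation to $p_i^{z'}$ is at most $C_\zeta\varepsilon^\beta e^{5\zeta\upsilon_i}$. By [C1], we may fix $\zeta$ so small that this is at most $1/2$ on $\Omega_n$ for large $n$. Then $\log(h^{d/2}p_i^{z'})$ is holomorphic on the disc and bounded by $C(1+\upsilon_i)$. Cauchy's estimate gives

$$
|\log p_i^z+\log p_i^{-z}-2\log p_i^0|\le C\vartheta^2(1+\upsilon_i).\tag{5.15}
$$

If step $i$ is not bad, the three diffusions have the same law until they leave $B(X_{(i-1)h},\varepsilon)$. On $\Omega_n$, the increment has length at most $\varepsilon/2$. By the strong Markov property and the Gaussian upper bound, the three densities differ by at most $Ch^{-d/2}e^{-c\varepsilon^2/h}$. Each is at least $n^{-C}$. For such a step, the left side of (5.15) is thus at most $n^{-2}$ for large $n$.

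[v] *The affinity.* Fix the data, and put $v_{j,k}=z\gamma_{j,k}/\lambda_j$. In the integral over $\xi$ that defines the density of $P_\pm$, replace $\xi$ by $\xi\mp v$. For fixed data this is a translation, so the dependence of $v$ on the whole path causes no difficulty. Writing $\varpi$ also for the product density, we see that the density of $P_\pm$ is at least

$$
\int_{\{\varpi(\xi)>0\}}\varpi(\xi\mp v)\prod_ip_i^{\pm z}\,d\xi .
$$

Apply the Cauchy–Schwarz inequality in $\xi$, and integrate over the data. This gives

$$
\int\sqrt{dP_+dP_-}\ge\mathbb E[\Pi_1\Pi_2],
$$

where

$$
\Pi_1=\frac{\sqrt{\varpi(\xi+v)\varpi(\xi-v)}}{\varpi(\xi)},\qquad\Pi_2=\prod_i\frac{\sqrt{p_i^zp_i^{-z}}}{p_i^0}.
$$

A single factor of $\Pi_1$ equals $\{1-v^2/(1-\xi)^2\}\{1-v^2/(1+\xi)^2\}$ if $|v|\le1-|\xi|$, and equals zero otherwise. Therefore

$$
1-\Pi_1\le2\sum_{j,k}v_{j,k}^2(1-|\xi_{j,k}|)^{-2}.
$$

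The variable $(1-|\xi_{j,k}|)^{-2}$ is integrable, and (5.14) is uniform in $\xi$. Hence $\mathbb E(1-\Pi_1)_+\le C\vartheta^2\Sigma$.

On $\Omega_n$, Step [iv] gives

$$
1-\Pi_2\le\frac1n+C\vartheta^2\sum_{i\text{ bad}}(1+\upsilon_i).
$$

By (5.13), the expected number of slots of length $4^{-j_*}$ in which a bad step starts is at most $CH(2^{-j_*})$. It follows that

$$
\mathbb E(1-\Pi_2)_+\le o(1)+C\vartheta^2\varepsilon^{-2\beta}H(2^{-j_*})\le o(1)+C\vartheta^2\Sigma .
$$

Since $\Pi_1\Pi_2\ge1-(1-\Pi_1)_+-(1-\Pi_2)_+$, the bound with $\Sigma$ follows.

For the bound with $|J|/h$, repeat Steps [iv] and [v] with $g=0$. Then $\Pi_1=1$, the bad steps are those in $J$, and $\mathbb E\upsilon_i\le C$. ∎

We apply Lemma 6 with $u_0=h\lceil n/4\rceil$. Suppose that its right side tends to zero. Then so does the total variation distance between $P_+$ and $P_-$, which has two consequences.

- If $u_1=T$, then $P_-$ is a mixture over $\mathcal P_0$, and $P_+$ is a mixture over $\mathcal P(\vartheta)$. Hence $\mathcal R_n(\vartheta)\to1$.
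- If $|J|=h\lceil2\ell/h\rceil$ with $h\le\ell\le T/8$, both are mixtures over $\mathcal P(\vartheta)$, with change times at least $2\ell$ apart. Hence $\liminf_n\mathcal R_n(\vartheta,\ell)\ge1/2$.

It remains to bound $\min\{|J|/h,\Sigma\}$.

**Proof of Theorem 1(b).** Since $\rho_n\to0$, we have $\vartheta\to0$. If $G(\varepsilon)=O(T)$, which includes $d=1$, then $|J|/h\le n=O(\rho_n^{-2})$.

For $d=2,3$, the function $G(\sqrt u)$ is integrable on $(0,1)$. Hence $H(r)\le CT^2/\{r^2G(r)\}$. The terms of the resulting bound on $\Sigma$ decay geometrically in $j_*-j$, apart from the polynomial factor. Thus

$$
\Sigma\le\frac{CT^2}{\varepsilon^{2\beta+2}G(\varepsilon)}=\frac{CnT}{G(\varepsilon)}.
$$

So $\min\{n,\Sigma\}\le C\rho_n^{-2}$, and Lemma 6 applies. ∎

**Proof of Theorem 2(c).** The function $\mathcal I_n$ is nondecreasing, $\mathcal I_n(\ell)/\ell$ is nonincreasing, and $\mathcal I_n(h)=1$. In particular $\vartheta\to0$. In both applications of Lemma 6 we have $|J|\le8\ell$. It therefore suffices to prove

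$$
\min\{|J|/h,\Sigma\}\le CL^6\,\mathcal I_n(|J|).
$$

If $d\le2$ or $|J|\le\varepsilon^2$, then $\mathcal I_n(|J|)=|J|/h$, and there is nothing to prove. Otherwise, use $G(r\sqrt{1+i})/G(r)\le r^{d-2}+(1+i)^{1-d/2}$. For $\varepsilon\le r\le1$, this gives

$$
H(r)\le C\frac{|J|}{r^2}\min\{1,Tr^{d-2}\}+CL\Big(\frac{|J|}{\varepsilon^2}\Big)^{1-\gamma}.\tag{5.16}
$$

By (5.11), $j_*\le CL$ and $\varepsilon^{-2\beta}=\varepsilon^2/h$, we obtain

$$
\Sigma\le CL^6\,\frac{|J|}h\Big\{e_n+\Big(\frac{\varepsilon^2}{|J|}\Big)^\gamma\Big\},
$$

as required. ∎

**Proof of Corollary 1.** Theorem 1(a) shows that (c) implies (a) and (b). Suppose that (c) fails, and pass to a subsequence along which $x_n=T/G(\varepsilon)\to0$.

If $d\le3$, then $n\rho_n^2\to\infty$. Apply Theorem 1(b) to $\vartheta=(\rho_n^2/n)^{1/4}$, for which $n\vartheta^2\to\infty$ and $\vartheta/\rho_n\to0$.

If $d\ge4$, then (5.16) with $|J|\le T$ gives

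$$
\frac\Sigma n\le C\sum_{i\ge0}(1+i)^42^{-(2\beta+2)i}\min\{1,x_n2^{(d-2)i}\}+\frac{CL\varepsilon^2}T=:y_n .
$$

By dominated convergence, $y_n\to0$. Take $\vartheta^2=n^{-1}\min\{y_n^{-1/2},L\}$. Then $\vartheta\to0$, $n\vartheta^2\to\infty$ and $\vartheta^2\Sigma\to0$, so Lemma 6 applies. In both cases (a) and (b) fail. ∎
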